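# Sharp Hold Limits of Coarse-Grained Guidance for Linearized Traffic Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A human driver can stabilize traffic by following an instruction that is refreshed at most $\Delta$ seconds apart. Li, Dong and Wu gave sufficient conditions on $\Delta$ and left open the correct scale of their Lyapunov bound. This article gives a two-sided formula. For every single-input linear system with an $\mathcal H_2$ optimal (linear quadratic) gain $K$ and positive definite weights $Q,R$, the hold limit $\Delta$ satisfies $|\tau/\Delta-KB|\le C\rho$. Here $\tau\approx2.1315$ and $C$ are absolute constants, and $\rho=\|A\|+\|B\|\sqrt{2\|Q\|/R}$. The formula holds for constant and for arbitrarily varying hold lengths, and it is asymptotically exact as $KB/\rho\to\infty$. It follows from a result for arbitrary stabilizing single-input gains, with an error defined by the frequency response. On a linearized string-unstable ring of $n$ vehicles, the hold limit of $\mathcal H_2$ optimal guidance is $\tau/(\Theta n)+O(n^{-2})$, where $\Theta$ is an explicit integral of the driver response. In this setting the earlier Lyapunov bound is exponentially small in $n$, and the earlier Lyapunov–Krasovskii condition cannot reach the constant $\tau$.

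## I. INTRODUCTION

Stop-and-go waves waste time and fuel, and one suitably controlled vehicle can remove them [1], [2]. Coarse-grained guidance assigns this task to a human driver, who holds each instruction until the next one arrives [3], [4]. Its usefulness depends on the *hold limit*, the longest time for which instructions can be held without losing stability.

Li, Dong and Wu [4] studied the linearized system $\dot x(t)=Ax(t)-BKx(t_k)$. For a Lyapunov pair $(P_0,Q_0)$ of $A-BK$, their Proposition 1 gives the sufficient condition

$$\Delta\le c'\frac{\sigma_{\min}(Q_0)}{\sigma_{\max}(P_0)\,(\|A\|+\|BK\|)^2}. \tag{1}$$

With $c'=1$, this is of order $10^{-3}$ s in their default experiment, where the simulated limit is $1.66$ s. Their Proposition 2, a Lyapunov–Krasovskii test, is far more accurate but gives no formula. They name the correct scaling of (1) as their first open direction.

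The contributions of this article are:

- **A two-sided bound.** For a stabilizing single-input gain, Proposition 1 bounds the hold limit from both sides, with an error defined by the frequency response. It contains the single-input case of (1).
- **A sharp constant for optimal gains.** For $\mathcal H_2$ optimal gains, the default in [4], Proposition 2 shows that the hold limit is asymptotic to $\tau/KB$ as $KB/\rho\to\infty$. In this limit, irregular updates are no worse than regular ones.
- **The hold limit of the ring.** Proposition 3 determines it to leading order for string-unstable drivers, and bounds it away from zero uniformly in $n$ for string-stable drivers. Corollary 1 quantifies the loss in earlier conditions.

All results concern linear dynamics and one guided vehicle. As in the theory of [4], collisions are not modeled.

## II. RELATED WORK

### A. Stabilizing traffic with one vehicle

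Cui et al. [1] analyzed the stabilization of a ring by one automated vehicle. Zheng et al. [2] proved stabilizability and proposed the $\mathcal H_2$ design used here. Sridhar and Wu [3] introduced piecewise-constant guidance. The closest work is [4], whose model we adopt.

### B. Sampled-data stability

Sufficient conditions under variable sampling come from Lyapunov–Krasovskii functionals [5], small gain [6], and integral quadratic constraints [7]; see the survey [8]. Sum-of-squares methods can be very accurate for a given plant [9], and Briat [10] characterizes quadratic stability by convex conditions. These tests are solved one plant at a time. We know of no earlier result that gives the exact asymptotic hold limit of optimal gains in growing dimension.

Our proofs use Mirkin's small-gain argument [6], Kalman's return-difference identity [11], Bode's sensitivity integral, and Rogosinski's coefficient argument for typically real functions [12]. The weight in our Lyapunov functional is modeled on the classical ground-state substitution.

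## III. PRELIMINARIES

Consider $n\ge2$ vehicles on a ring, with spacing errors $\tilde s_i$ and velocity errors $\tilde v_i$. Vehicle 1 is guided. The others follow the linearized Optimal Velocity Model [2], [4]:

$$\dot{\tilde s}_i=\tilde v_{i-1}-\tilde v_i,\qquad \dot{\tilde v}_1=u,\qquad \dot{\tilde v}_i=a_1\tilde s_i-a_2\tilde v_i+a_3\tilde v_{i-1}\quad(i\ge2). \tag{2}$$

Here $\tilde v_0=\tilde v_n$, $a_1=\alpha V'(s^*)$, $a_2=\alpha+\beta$ and $a_3=\beta$, with $\alpha,\beta,V'(s^*)>0$. Since the ring has fixed length, we write (2) as $\dot x=Ax+Bu$ on the Euclidean subspace $\sum_i\tilde s_i=0$. There the $\mathcal H_2$ optimal gain is the linear quadratic gain for the running cost $\sum_i(\gamma_s^2\tilde s_i^2+\gamma_v^2\tilde v_i^2)+\gamma_u^2u^2$, with positive weights.

The drivers are *string stable* if $\alpha+2\beta\ge2V'(s^*)$, and *string unstable* otherwise.

Matrix norms are spectral norms. The letters $c,C$ denote positive absolute constants that may change between lines.

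## IV. COARSE-GRAINED GUIDANCE MODELING

Let $(A,B)$ be any real single-input system, and let $A_c=A-BK$ be Hurwitz. Given update times $0=t_0<t_1<\cdots\to\infty$, with hold lengths $T_k=t_{k+1}-t_k$, consider

$$\dot x(t)=Ax(t)-BKx(t_k),\qquad t_k\le t<t_{k+1}. \tag{3}$$

**Definition 1.** The *variable hold limit* $\Delta_{\rm var}$ is the supremum of those $\Delta$ for which (3) is asymptotically stable for every schedule with all $T_k\le\Delta$. The *periodic hold limit* $\Delta_{\rm per}$ is defined in the same way using only constant hold lengths. Thus $\Delta_{\rm var}\le\Delta_{\rm per}$. We set $1/\infty=0$.

The sensitivity function and its reciprocal are

$$S(s)=1-K(sI-A_c)^{-1}B=\frac{\det(sI-A)}{\det(sI-A_c)},\qquad \frac1{S(s)}=1+K(sI-A)^{-1}B .$$

Put $H(s)=s(1-S(s))$. The hold error $w(t)=K(x(t)-x(t_k))$ satisfies

$$\dot x=A_cx+Bw,\qquad w(t)=\int_{t_k}^tK\dot x,\qquad K\dot x=Hw+y_0, \tag{4}$$

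where $H$ acts as a causal filter and $y_0(t)=KA_ce^{A_ct}x(0)$. Since $A_c$ is Hurwitz, a bound $\|w\|_{L^2}\le{\rm const}\,\|y_0\|_{L^2}$ implies asymptotic stability.

**Lemma 1** (Mirkin [6]). $\Delta_{\rm var}\ge\pi/(2\|H\|_\infty)$.

*Proof.* Apply Wirtinger's inequality on each holding period. On every interval $[0,t_\ell]$ this gives $\|w\|\le\frac{2\Delta}\pi(\|H\|_\infty\|w\|+\|y_0\|)$. ∎

To define the constant $\tau$, let

$$f(T)=\sum_{m=1,3,5,\dots}\frac4{\pi m}\sin\frac T{\pi m}.$$

On $[0,3]$ we have $f'\ge\frac12\cos(3/\pi)>\frac14$. Taylor's inequalities give

$$\frac T2-\frac{T^3}{144}\le f(T)\le\frac T2-\frac{T^3}{144}+\frac{T^5}{28800}.$$

Hence $f(\tau)=1$ has a unique root in $[0,3]$, and $2.13<\tau<2.14$.

## V. LYAPUNOV ANALYSIS

We will compare $S(s)$ with $e^{-\kappa/s}$. The first step is a Lyapunov functional for the system with sensitivity $e^{-1/s}$ that is valid for all hold lengths up to $\tau$.

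### A. A Lyapunov functional for the limit system

On real $L^2(0,1)$, let $\mathbf 1$ be the constant function, and write

$$\bar\xi=\langle\mathbf 1,\xi\rangle,\qquad (J\xi)(r)=\int_0^r\xi,\qquad (W\xi)(r)=\int_r^1\xi,\qquad |\xi|_*=|\bar\xi|+\|W\xi\| .$$

Then $W=J^*$, $\|W\|=2/\pi$ and $(J+W)\xi=\bar\xi\mathbf 1$. Functions of $W$ are defined by power series. Those below converge because $\tau\|W\|<\pi$.

Since $(s+J)^{-1}\mathbf 1=e^{-r/s}/s$, the system

$$\dot\xi=-J\xi+w\mathbf 1,\qquad z=\bar\xi \tag{5}$$

has transfer function $1-e^{-1/s}$. Closing it with the hold error $w=z(t)-z(0)$ gives

$$\dot\xi=W\xi-\bar\xi(0)\mathbf 1. \tag{6}$$

We use the partial fraction expansion

$$\frac{\tanh(T\lambda/2)}\lambda=\sum_{m=1,3,\dots}\frac{4T}{\pi^2m^2+T^2\lambda^2}. \tag{7}$$

Evaluate it at $T=\tau$, $\lambda=W$ and apply it to $\mathbf 1$. Since $W^k\mathbf 1=(1-r)^k/k!$, the result is

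$$\varphi(r)=\sum_{m=1,3,\dots}\frac{4\tau}{\pi^2m^2}\cos\frac{\tau(1-r)}{\pi m}.$$

This function is smooth and increasing, and

$$\bar\varphi=f(\tau)=1,\qquad 0.86<\frac\tau2-\frac{\tau^3}{48}\le\varphi\le\frac\tau2<1.07 .$$

Set $\varphi^\sharp(r)=\varphi(1-r)$, $q=J\varphi$ and $p=\varphi^\sharp/q$, and define

$$E(\xi)=\int_0^1p\,(J\xi)^2\,dr .$$

From $0.86r\le q\le1$ and $|J\xi(r)|^2\le r\int_0^r\xi^2$ we get $0\le E(\xi)\le C\|\xi\|^2$.

**Lemma 2.** Let $0<T\le\tau$, let $\xi$ solve (6), and put $d=\xi(T)-\xi(0)$. Then

$$E(\xi(0))-E(\xi(T))\ge\frac cT\Big(|d-\bar d\varphi|_*^2+(\tau-T)|d|_*^2\Big). \tag{8}$$

*Proof.* **Step 1: the exact decrement.** Let $N_T=\nu(TW)$, where $\nu(\lambda)=\frac12\coth(\lambda/2)-1/\lambda$. From $\dot\xi(t)=e^{tW}\dot\xi(0)$ and $d=\int_0^T\dot\xi$ we obtain

$$\dot\xi(t)=e^{tW}\Big(T^{-1}I+(N_T-\tfrac12I)W\Big)d . \tag{9}$$

Also $\dot\xi(0)=-J\xi(0)$. Therefore

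$$-J\big(\xi(0)+d/2\big)=L_Td:=T^{-1}d+N_TWd-\tfrac12\bar d\mathbf 1 .$$

Put $g=Jd/q$. It lies in $L^2$ by Hardy's inequality, and $g(1)=\bar d$. The left side of (8) equals $2\mathcal Q_T(d)$, where

$$\mathcal Q_T(d)=\langle\varphi^\sharp g,L_Td\rangle .$$

**Step 2: two estimates.** Integrate $\frac12\int p\,((Jd)^2)'$ by parts. The boundary term at zero vanishes because $p(Jd)^2\le C\int_0^rd^2$. Since $(\varphi^\sharp)'\le0$,

$$\langle\varphi^\sharp g,d\rangle=\frac{\varphi(0)}2g(1)^2+\frac12\int_0^1\big(\varphi^\sharp\varphi-(\varphi^\sharp)'q\big)g^2\ \ge\ 0.43\,g(1)^2+0.369\,\|g\|^2. \tag{10}$$

The function $\nu$ is odd. Its coefficient of $\lambda^{2k-1}$ has modulus $2\zeta(2k)/(2\pi)^{2k}\le(2\pi)^{2-2k}/12$. As $(\tau/\pi^2)^2<0.048$,

$$\|\partial_TN_T\|\le\frac1{6\pi}\sum_{k\ge1}(2k-1)\,0.048^{k-1}<0.062\qquad(0\le T\le\tau).$$

Now $N_0=0$, $\ \tau-T\le\tau^2(T^{-1}-\tau^{-1})$, and $1.07\cdot0.062\,\tau^2<0.304$. Hence

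$$1.07\|N_\tau\|\le\frac{0.304}\tau,\qquad 1.07\|N_\tau-N_T\|\le0.304\Big(\frac1T-\frac1\tau\Big). \tag{11}$$

**Step 3: the case $T=\tau$.** We have $\tau^{-1}I+N_\tau W=\frac W2\coth\frac{\tau W}2$, which maps $\varphi$ to $\frac12\mathbf 1$. Thus $L_\tau\varphi=0$. The reflection $r\mapsto1-r$ exchanges $W$ and $W^*$, so also $L_\tau^*\varphi^\sharp=0$.

Consequently $\mathcal Q_\tau$ is unchanged when $d$ is replaced by $d_0=d-\bar d\varphi$, which replaces $g$ by $g_0=g-g(1)$. Here $\bar d_0=0$ and $Wd_0=-qg_0$. By (10) and (11),

$$\mathcal Q_\tau(d)=\tau^{-1}\langle\varphi^\sharp g_0,d_0\rangle-\langle\varphi^\sharp g_0,N_\tau(qg_0)\rangle\ge\frac{0.065}\tau\|g_0\|^2\ge c|d_0|_*^2 .$$

**Step 4: shorter holds.** We have

$$\mathcal Q_T(d)-\mathcal Q_\tau(d)=\Big(\frac1T-\frac1\tau\Big)\langle\varphi^\sharp g,d\rangle-\langle\varphi^\sharp g,(N_\tau-N_T)Wd\rangle .$$

Since $\|Wd\|\le|g(1)|+\|g\|$, estimates (10) and (11) bound this below by

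$$\Big(\frac1T-\frac1\tau\Big)\Big(0.43\,g(1)^2-0.304\,|g(1)|\,\|g\|+0.065\,\|g\|^2\Big).$$

The quadratic form is positive definite, because $0.304^2<4\cdot0.43\cdot0.065$. Therefore

$$\mathcal Q_T(d)\ge c|d_0|_*^2+c\,\frac{\tau-T}T|d|_*^2 .$$

Finally $|d_0|_*\le C|d|_*$ and $\tau/T=1+(\tau-T)/T$, which gives (8). ∎

### B. A two-sided bound on the hold limit

**Proposition 1.** Let $(A,B)$ be a single-input system with $A-BK$ Hurwitz. Suppose that $\kappa,\varrho>0$ satisfy

$$|\omega|\,\big|S(j\omega)-e^{j\kappa/\omega}\big|\le\varrho+\min\Big\{2|\omega|,\ \frac{\kappa\varrho^2}{\omega^2}\Big\}\qquad\text{for all real }\omega\ne0. \tag{12}$$

Then both $\Delta=\Delta_{\rm var}$ and $\Delta=\Delta_{\rm per}$ satisfy

$$\Big|\frac\tau\Delta-\kappa\Big|\le C\varrho .$$

*Proof.* Rescale time so that $\kappa=1$, and write $\delta$ for the ratio $\varrho/\kappa$. Let $\delta_0\le1/28$ be a sufficiently small absolute constant.

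If $\delta>\delta_0$, then (12) gives $\|H\|_\infty\le1+\delta+2\delta^{2/3}\le C\delta$. By Lemma 1, both $\tau/\Delta$ and $1$ lie in $[0,C\delta]$, which proves the claim. For $\delta\le\delta_0$, it suffices to show

$$\tau-C\delta\le\Delta_{\rm var}\le\Delta_{\rm per}\le\tau+24\delta . \tag{13}$$

The first inequality follows by treating (4) as a perturbation of (5) and applying Lemma 2. The Appendix gives the full argument.

For the last inequality, take the constant hold length $T=\tau+24\delta\le3$. For odd $m\ge1$ put $\omega_m=\pi m/T>1$. By (12), $|S(j\omega_m)-e^{j/\omega_m}|\le2\delta/\omega_m$. Hence

$$|S(j\omega_m)|\ge\tfrac12,\qquad \big|1/S(j\omega_m)-e^{-j/\omega_m}\big|\le4\delta/\omega_m .$$

In particular, no $\pm j\omega_m$ is an eigenvalue of $A$. So $\det(I+e^{AT})=|\det(jI+e^{AT/2})|^2>0$.

The transition matrix over one period is $\Psi=e^{AT}-\Gamma BK$, with $\Gamma=\int_0^Te^{At}dt$. Use (7) and the identity $K(\omega^2I+A^2)^{-1}B=-\omega^{-1}\operatorname{Im}(1/S(j\omega))$. They give

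$$K(I+e^{AT})^{-1}\Gamma B=-\sum_{m=1,3,\dots}\frac4{\pi m}\operatorname{Im}\frac1{S(j\omega_m)}\ge f(T)-2\delta T\ge1,$$

where the last step uses $f(T)\ge1+6\delta$. Thus

$$\det(I+\Psi)=\det(I+e^{AT})\big(1-K(I+e^{AT})^{-1}\Gamma B\big)\le0 .$$

This is impossible for a real matrix with all eigenvalues in the open unit disc. Hence $\Delta_{\rm per}\le T$. ∎

Condition (12) excludes no stabilizing gain, since any positive $\kappa\ge\|H\|_\infty$ is admissible with $\varrho=2\kappa$. This choice already recovers (1) for a single input. Indeed, the Lyapunov equation gives

$$\|(j\omega I-A_c)^{-1}\|\le\frac{2\|P_0\|}{\sigma_{\min}(Q_0)},\qquad \sigma_{\min}(Q_0)\le2\|A_c\|\|P_0\|. \tag{14}$$

Since $H(s)=KB+KA_c(sI-A_c)^{-1}B$, it follows that $\|H\|_\infty\le4\|BK\|\|A_c\|\|P_0\|/\sigma_{\min}(Q_0)$.

### C. The hold limit of $\mathcal H_2$ optimal gains

For an optimal gain, the error $\varrho$ can be bounded by the problem data alone.

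**Proposition 2.** Let $(A,B)$ be a stabilizable single-input system with $B\ne0$. Let $K$ be the linear quadratic gain for weights $Q\succ0$ and $R>0$. Put

$$\kappa=KB>0,\qquad \rho=\|A\|+\|B\|\sqrt{2\|Q\|/R}.$$

Then both $\Delta=\Delta_{\rm var}$ and $\Delta=\Delta_{\rm per}$ satisfy

$$\boxed{\ \Big|\frac\tau\Delta-KB\Big|\le C\rho\ }\qquad\text{and}\qquad \Delta\ge\frac\pi{2(KB+4\rho)} .$$

*Proof.* We have $\kappa=B^{\mathsf T}PB/R>0$, where $P\succ0$ is the Riccati solution. Kalman's identity [11] reads

$$\frac1{S(s)S(-s)}=1+\Phi(s),\qquad \Phi(s)=R^{-1}B^{\mathsf T}(-sI-A^{\mathsf T})^{-1}Q(sI-A)^{-1}B. \tag{15}$$

Since $\Phi(j\omega)\ge0$, the maximum principle gives $|S|\le1$ on $\operatorname{Re}s\ge0$.

For $|s|\ge\rho$ we have $|\Phi(s)|\le\rho^2/(2|s|^2)$. By (15), the eigenvalues of $A_c$, like those of $A$, lie in $|s|<\rho$. So on $|s|\ge\rho$ there is an expansion with real coefficients,

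$$\psi(s):=-\log S(s)=\sum_{k\ge1}c_k(\rho/s)^k,\qquad \rho c_1=\operatorname{tr}A-\operatorname{tr}A_c=\kappa .$$

The even part of $\psi$ is $\frac12\log(1+\Phi)$. On the right half of the circle $|s|=\rho$ we have $\operatorname{Re}\psi\ge0$. With $b=\frac12\log\frac32$, it follows that

$$h(\theta):=\sum_{k\text{ odd}}c_k\cos k\theta\ge-b\qquad(|\theta|\le\pi/2).$$

For odd $k$, we have $c_k=\frac2\pi\int_{-\pi/2}^{\pi/2}h\cos k\theta\,d\theta$, and $|\cos k\theta|\le k\cos\theta$ on this interval. Applying the latter to the nonnegative function $h+b$ gives

$$|c_k|\le k\Big(c_1+\frac{4b}\pi\Big)+\frac{4b}{\pi k}\le k(c_1+0.29)\qquad(k=3,5,\dots).$$

Let $y=\rho/|s|\le\frac12$. Then $\sum_{k=3,5,\dots}ky^k\le\frac{44}9y^3$, and the even part of $\psi$ has modulus at most $\frac27y^2$. Since $\frac27+0.29\cdot\frac{22}9<1$,

$$\Big|\psi(s)-\frac\kappa s\Big|\le\frac{\rho^2}{|s|^2}+\frac{5\kappa\rho^2}{|s|^3}\qquad(|s|\ge2\rho). \tag{16}$$

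The left side of (12) is always at most $2|\omega|$. The map $\lambda\mapsto e^{-\lambda}$ is 1-Lipschitz on $\operatorname{Re}\lambda\ge0$, so for $|\omega|\ge2\rho$ it is also at most $\rho/2+5\kappa\rho^2/\omega^2$. Thus (12) holds with $\varrho=4\rho$, and Proposition 1 gives the first claim.

For the second, note that $|H(j\omega)|\le2|\omega|\le\kappa+4\rho$ when $|\omega|\le\kappa/2+2\rho$. At higher frequencies $\omega^2\ge4\kappa\rho$, and (16) gives $|H(j\omega)|\le|\omega\psi(j\omega)|\le\kappa+2\rho$. Now apply Lemma 1. ∎

The gain enters only through the scalar $KB$. The bounds involve neither the dimension, nor $\|K\|$, nor the norm of a Lyapunov matrix.

## VI. CONSEQUENCES FOR THE RING ROAD

Fix $\alpha,\beta,V'(s^*)$ and the weights. Let $K_n$ be the $\mathcal H_2$ optimal gain for (2), and put $\kappa_n=K_nB$. This is the gain on the guided vehicle's own velocity error. Constants in $O(\cdot)$ may depend on the fixed parameters.

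### A. How does the hold limit depend on the size of the ring?

Define

$$G(s)=\frac{a_3s+a_1}{s^2+a_2s+a_1},\qquad \Theta=\frac1\pi\int_0^\infty\log\max\{1,|G(j\omega)|^2\}\,d\omega .$$

A direct calculation gives

$$1-|G(j\omega)|^2=\frac{\omega^2\big[\omega^2-\alpha(2V'(s^*)-\alpha-2\beta)\big]}{(a_1-\omega^2)^2+a_2^2\omega^2}. \tag{17}$$

So $\Theta$ is finite, and it is positive exactly for string-unstable drivers.

**Proposition 3.** Let $\Delta_n$ be either hold limit of (2) with the gain $K_n$. Then $\kappa_n=\Theta n+O(1)$ and $\tau/\Delta_n=\Theta n+O(1)$. Consequently, $\inf_n\Delta_n>0$ for string-stable drivers, while for string-unstable drivers

$$\Delta_n=\frac\tau{\Theta n}+O(n^{-2}).$$

*Proof.* The eigenvalues of $A$ are a simple zero and the stable roots of $s^2+a_2s+a_1$. The feedback $u=-\tilde v_1$ is stabilizing. The block structure of (2) gives

$$\rho\le\sqrt{1+a_1^2+a_2^2}+\sqrt{1+a_3^2}+\sqrt2\max\{\gamma_s,\gamma_v\}/\gamma_u ,$$

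uniformly in $n$. By Proposition 2, it remains to estimate $\kappa_n$.

Apply the identity $\int_{\mathbb R}\log|1-\lambda/(j\omega)|\,d\omega=\pi|\operatorname{Re}\lambda|$, taken as a symmetric limit, to the eigenvalues of $A$ and $A_c$. None has positive real part, so (15) yields Bode's formula

$$\kappa_n=\frac1\pi\int_0^\infty\log(1+\Phi(j\omega))\,d\omega .$$

The responses to $u$ are $\tilde v_i=G^{i-1}u/s$ and $\tilde s_i=(\tilde v_{i-1}-\tilde v_i)/s$. Write $M=\max\{1,|G|^2\}$. Bounding the geometric sum $\sum_{i=0}^{n-1}|G|^{2i}$ gives, almost everywhere,

$$\frac{\gamma_v^2}{\gamma_u^2\omega^2}M^{n-1}\le\Phi(j\omega)\le M^nF(\omega),\qquad F(\omega)=\frac{\gamma_v^2+4\gamma_s^2/\omega^2}{\gamma_u^2\omega^2\,\big|1-|G|^2\big|}.$$

By (17), $\log(1+F)$ has only logarithmic singularities and is $O(\omega^{-2})$ at infinity. Integrating $\log(1+\Phi)\le n\log M+\log(1+F)$ gives $\kappa_n\le\Theta n+O(1)$.

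For the reverse inequality, use the lower bound on $\Phi$ on the bounded interval where $|G|>1$, and use $\log(1+\Phi)\ge0$ elsewhere. ∎

The leading term does not depend on the weights. For the default drivers of [4], quadrature gives $\Theta\approx5.5\times10^{-3}\,{\rm s}^{-1}$, so this term dominates only on long rings. We make no claim that it is accurate at $n=20$, where the numerical test of [4] remains the more useful tool.

### B. How much do earlier conditions lose?

**Corollary 1.** Consider string-unstable drivers and the gain $K_n$. The hold limit is $(\tau+o(1))/\kappa_n$, whereas:

1. For fixed $c'$, the right side of (1) is exponentially small in $n$, uniformly over all Lyapunov pairs.
2. Lemma 1 certifies at most $\pi/(2\kappa_n)$.
3. The matrix inequalities of [4, Proposition 2] are infeasible for $\Delta\ge2/\kappa_n$.

*Proof.* By (14), the right side of (1) is at most $2c'/\|BK_n\|$. Evaluating (16) at $s=4\rho$ gives

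$$\exp\Big(\frac{\kappa_n}{6\rho}-\frac1{16}\Big)\le\frac1{S(4\rho)}\le1+\frac{\|BK_n\|}{3\rho}.$$

Since $\rho$ is bounded above and away from zero, part 1 follows. Part 2 follows from $H(\infty)=\kappa_n$.

For part 3, evaluate the two matrix inequalities on the vectors $(x,A_cx)$ and $(x,\,A_cx+\Delta BK_ny,\,y)$, respectively. The slack matrices cancel. What remains is that, for some $P,U\succ0$, all $x\neq0$ and all $y$,

$$2x^{\mathsf T}PA_cx+\Delta(A_cx)^{\mathsf T}UA_cx<0,\qquad 2x^{\mathsf T}P(A_cx+\Delta BK_ny)-\Delta y^{\mathsf T}Uy<0 .$$

Take $x=A_c^{-1}B$ and $y=-B$, and put $\eta=-2x^{\mathsf T}PB$. Then $\eta(\Delta\kappa_n-1)<\Delta B^{\mathsf T}UB<\eta$. Hence $\eta>0$ and $\Delta\kappa_n<2$. ∎

### C. Does re-scaling the controller help?

For twenty vehicles, [4] obtains a longer simulated hold limit by multiplying the gain by $0.2$. This does not extend to long rings.

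**Corollary 2.** For string-unstable drivers and fixed $0<k<\frac12$, the matrix $A-kBK_n$ has an eigenvalue with positive real part for all large $n$.

*Proof.* We have $\det(sI-A+kBK_n)=\det(sI-A)\,(1-k+k/S(s))$. Put $s=\kappa_n\sigma$. By (16), the last factor converges to $1-k+ke^{1/\sigma}$, locally uniformly on $\sigma\neq0$. This limit vanishes at $1/\sigma=\log\frac{1-k}k+j\pi$, where $\operatorname{Re}\sigma>0$. Hurwitz's theorem gives the claim. ∎

## VII. CONCLUSION

For single-input $\mathcal H_2$ optimal guidance, the reciprocal of the hold limit is $KB/\tau$, up to an error controlled by the norms of the plant and weights. On long string-unstable rings, this gives a stability condition that is necessary and sufficient to leading order under arbitrary update schedules. It remains open to find the best constant $C$, to treat several guided vehicles, and to include collision constraints.

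## APPENDIX

### Proof of the lower bound in (13)

Take a solution of (3) with all $T_k\le\tau$. Drive (5) by its hold error $w$, starting from $\xi(0)=0$. By (4),

$$K\dot x=\dot z+e,\qquad e=Dw+y_0,\qquad D(s)=s\big(e^{-1/s}-S(s)\big).$$

On $\operatorname{Re}s>0$ we have $|1-e^{-1/s}|\le2$ and $|s(1-e^{-1/s})|\le1$. Hence $D$ is bounded and analytic there.

Fix $\ell$. Norms of scalar signals are taken in $L^2(0,t_\ell)$, and $\|\cdot\|_k$ is the norm on $(t_k,t_{k+1})$. Causality and Plancherel's theorem give $\|z\|\le2\|w\|$ and $\|\dot z\|\le\|w\|$.

**Step 1: one holding period.** On $[t_k,t_{k+1})$ we have $w=z-z(t_k)+\int_{t_k}^te$. Therefore

$$\dot\xi=W\xi-z(t_k)\mathbf 1+\Big(\int_{t_k}^te\Big)\mathbf 1 .$$

Write $\xi=\xi^0+\chi$, where $\xi^0$ solves (6) started from $\xi(t_k)$. The functions $\exp(tW)\mathbf 1$, for $0\le t\le\tau$, are bounded in $C^1[0,1]$. Variation of constants gives

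$$\|\chi(t)\|_{C^1}+\Big|\int_{t_k}^te\Big|\le C\sqrt{T_k}\,\|e\|_k. \tag{18}$$

Put $d_k=\xi^0(t_{k+1})-\xi(t_k)$, and define nonnegative numbers $X_k,Z_k$ by

$$X_k^2=\frac{|d_k|_*^2}{T_k},\qquad Z_k^2=\frac{|d_k-\bar d_k\varphi|_*^2}{T_k}+(\tau-T_k)X_k^2 .$$

The operator in (9) has the form $T^{-1}I+UW$, with $\|U\|\le C$ for $0\le t\le T\le\tau$. Thus $|\dot\xi^0(t)|_*\le C|d_k|_*/T_k$. Integrating and using (18),

$$\|w\|_k\le C(X_k+\|e\|_k). \tag{19}$$

Also, $F_k:=J\xi^0(t_{k+1})=-\dot\xi^0(t_k)+Jd_k$ satisfies $|F_k|_*\le CX_k/\sqrt{T_k}$, because $\|Jd_k\|\le|d_k|_*$.

At time $t_{k+1}$, consider the function

$$h(r)=p(r)\,J\chi(r)=\varphi^\sharp(r)\,\frac{\int_0^1\chi(\theta r)\,d\theta}{\int_0^1\varphi(\theta r)\,d\theta}.$$

It satisfies $\|h\|_{C^1}\le C\|\chi\|_{C^1}$. Hence

$$|\langle F_k,h\rangle|=\big|h(0)\bar F_k+\langle WF_k,h'\rangle\big|\le CX_k\|e\|_k .$$

Expand $E(\xi^0+\chi)=E(\xi^0)+2\langle F_k,h\rangle+E(\chi)$ and apply Lemma 2. This gives

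$$E(\xi(t_{k+1}))-E(\xi(t_k))\le-cZ_k^2+CX_k\|e\|_k+C\|e\|_k^2 .$$

Let $X^2=\sum_{k<\ell}X_k^2$ and $Z^2=\sum_{k<\ell}Z_k^2$. Since $E\ge0$ and $\xi(0)=0$, summation and (19) yield

$$Z^2\le C\big(X\|e\|+\|e\|^2\big),\qquad \|w\|\le C(X+\|e\|). \tag{20}$$

**Step 2: the low-frequency part of $w$.** Integrating (9) twice gives

$$\int_{t_k}^{t_{k+1}}\big(\bar\xi^0(t)-\bar\xi^0(t_k)\big)dt=T_k\big\langle\mathbf 1,(\tfrac12I-N_{T_k})d_k\big\rangle .$$

Define

$$c_*=\tau\langle\mathbf 1,(\tfrac12I-N_\tau)\varphi\rangle,\qquad \Lambda_T(d)=T\langle\mathbf 1,(\tfrac12I-N_T)d\rangle-c_*\bar d .$$

The series for $N_T$ contains a factor $W$, so $|\Lambda_T(d)|\le C|d|_*$. Moreover, $\Lambda_T(\varphi)$ is Lipschitz in $T$ and vanishes at $T=\tau$. Hence

$$|\Lambda_{T_k}(d_k)|\le C|d_k-\bar d_k\varphi|_*+C(\tau-T_k)|\bar d_k|\le C\sqrt{T_k}\,Z_k .$$

Let $\mu$ be the step function equal to the mean of $w-c_*\dot z$ on each holding period. By (18), its integral over period $k$ differs from $\Lambda_{T_k}(d_k)$ by at most $C\sqrt{T_k}\|e\|_k$. Therefore

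$$\|\mu\|\le C(Z+\|e\|). \tag{21}$$

Averaging is an orthogonal projection, so also $\|\mu\|\le C\|w\|$.

Put $Y(t)=\int_0^t(w-\mu)$. The function $Y-c_*z$ vanishes at every $t_k$, and its derivative has norm at most $C\|w\|$. Thus $\|Y\|+\|\dot Y\|\le C\|w\|$, and $Y(t_\ell)^2\le2\|Y\|\|\dot Y\|\le C\|w\|^2$.

Set $w,\mu,Y$ to zero outside $[0,t_\ell]$. Their Fourier transforms satisfy

$$\hat w=\hat\mu+j\omega\hat Y+Y(t_\ell)e^{-j\omega t_\ell}.$$

By (12), $|D(j\omega)|\le\delta+M_\delta(\omega)$, where $M_\delta=\min\{2|\omega|,\delta^2/\omega^2\}$. Direct calculation gives

$$\sup M_\delta\le2\delta^{2/3},\qquad \sup|\omega|M_\delta\le2\delta^{4/3},\qquad \|M_\delta\|_{L^2(\mathbb R)}\le2\delta .$$

Apply these three bounds to the three terms of $\hat w$. Causality and Plancherel's theorem give

$$\|Dw\|\le C\delta\|w\|+2\delta^{2/3}\|\mu\|. \tag{22}$$

**Step 3: closing the estimates.** Insert (22), (21) and the second part of (20) into $\|e\|\le\|Dw\|+\|y_0\|$. For small $\delta_0$, the terms in $\|e\|$ on the right can be absorbed, so

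$$\|e\|\le C\big(\delta X+\delta^{2/3}Z+\|y_0\|\big).$$

Substitute this into the first part of (20). Young's inequality gives

$$C\delta^{2/3}XZ\le\tfrac14Z^2+C^2\delta^{4/3}X^2,\qquad X\|y_0\|\le\delta X^2+\delta^{-1}\|y_0\|^2 .$$

For small $\delta_0$ we can also absorb $C\delta^{4/3}Z^2$. With an absolute constant $C_1$, we obtain

$$Z^2\le C_1\big(\delta X^2+\delta^{-1}\|y_0\|^2\big).$$

Now suppose that every $T_k\le\tau-2C_1\delta$. Then $Z^2\ge2C_1\delta X^2$ by definition, so $X\le\|y_0\|/\delta$. It follows that $Z$, $\|e\|$ and $\|w\|$ are bounded by multiples of $\|y_0\|$ that do not depend on $\ell$ or on the schedule. Letting $\ell\to\infty$ proves asymptotic stability. Hence $\Delta_{\rm var}\ge\tau-2C_1\delta$. ∎
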